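# Exact Fixed-Time Sparse Reconstruction by Ideal Bounded-Gain Projection Neural Networks, and Their Computational Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing fixed-time neurodynamic approaches for sparse reconstruction rely on unbounded gain. This article determines what bounded gain can achieve. The model is a one-layer projection neural network with rational weights, gain at most one, ideal components, and zero initial state. We prove two equivalences for continuous, positively homogeneous, piecewise linear maps with rational coefficients of polynomial length. Networks constructible in polynomial time output such a map exactly, for all real inputs and after a fixed polynomial time, if and only if the map can be evaluated in polynomial *space*. They do so with polynomially many switchings if and only if it can be evaluated in polynomial *time*. Hence L₁-minimization is solved exactly in fixed polynomial time for every rational matrix of full row rank. Moreover, if every 2s columns of a rational matrix are independent, a network recovers all s-sparse signals in fixed polynomial time, with optimal worst-case amplification of observation noise in the maximum norm. Internal signals are exponentially small, so the results concern the mathematical model and not hardware.**

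***Index Terms*—Computational complexity, fixed-time convergence, L₀-minimization, L₁-minimization, projection neural network.**

## I. Introduction

A sparse signal is usually reconstructed from an observation $b=Ax$, with $A\in R^{m\times n}$, through one of two problems. The first is

$$\min\ \|x\|_0,\quad \text{s.t. } Ax=b. \tag{1}$$

It identifies all $s$-sparse signals as soon as every $2s$ columns of $A$ are independent, but it is NP-hard [2]. The second is

$$\min\ \|x\|_1,\quad \text{s.t. } Ax=b. \tag{2}$$

It is tractable, but recovery needs a stronger hypothesis, such as the restricted isometry property (RIP).

Neurodynamic approaches give the task to a circuit of integrators, constant weights, and projections. Zhao *et al.* [1] designed centralized and collective circuits for (2), studied their asymptotic convergence, and left fixed-time convergence for future work. Two questions lie behind that work. Can these components alone deliver the exact solution by a known time? Must a circuit give up (1) for (2), as a digital algorithm apparently must? We answer both for the ideal model.

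### A. Fixed-Time Neurodynamic Approaches

Finite- and fixed-time flows are known for the penalized form of (2) [3]–[5] and for (2) itself [6]. Wu *et al.* [7] recently addressed the dependence of the settling time on the data. In these flows the equilibrium itself is reached in finite time. This forces the vector field to be non-Lipschitz, so the gain is unbounded.

A settling time is informative only when the gain is bounded, since doubling the gain halves the time. We therefore fix the gain at one and require only the output to settle.

### B. Computational Power of Neural Networks

The hope that analog networks could handle NP-hard problems goes back to Hopfield and Tank [8]. For polynomial vector fields, Bournez *et al.* [9] showed that trajectories of polynomial length capture exactly polynomial time. Continuous-time Hopfield networks can simulate polynomial space, but the simulation in [10] takes exponential time.

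The closest result is due to Kawamura [11], who constructed a Lipschitz differential equation with a PSPACE-complete solution. Its right-hand side is evaluated by a Turing machine that reads the digits of the time variable. We borrow his layered evaluation of quantified formulas at small amplitudes. Here, however, the right-hand side is one layer of projections, and the output must be exact for all real inputs.

Exact computation on real inputs has also been studied for feedforward networks [12]. Polynomial-size circuits were recently obtained for weighted matching and related problems [13]. Such circuits can themselves be evaluated in polynomial time.

The contributions are as follows. Each concerns ideal unit-gain networks started at rest.

1) For rational piecewise linear families (Definition 2), exact computation in fixed polynomial time is equivalent to evaluation in polynomial space. With polynomially many switchings, it is equivalent to evaluation in polynomial time (Theorem 2).
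2) For rational $A$ of full row rank, problem (2) is solved exactly for all real $b$, in a time polynomial in the bit length of $A$ (Theorem 3).
3) Every feasible rational instance of (1) is solved in polynomial time. For rational $A$ with every $2s$ columns independent, one network recovers all real $s$-sparse signals, with optimal robustness to observation noise in the maximum norm (Theorem 4).

Section II fixes the model. Section III realizes branch-free programs by networks, and Section IV proves the characterization. Section V treats sparse reconstruction, and Section VI concludes.

## II. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm and $[u]_+=\max\{u,0\}$. The projection $P_\Omega$ onto the nonnegative orthant applies $[\cdot]_+$ to each coordinate. The *size* of a rational object is its bit length. Standard facts on linear programming, sizes of vertices, and continued fractions are in [14].

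### A. Projection Neural Networks

*Definition 1:* A *network* with constant input $b\in R^m$ is a system

$$\dot z=WP_\Omega(Gz+Hb),\qquad z(0)=0, \tag{3}$$

with rational matrices $W,G,H$. The coordinates of $z$ are its *neurons*, and $n\ge1$ of them form the output $x$.

Each derivative is a sum $\sum_j\alpha_j[g_j]_+$ of *units*, where $g_j$ is a linear form in $(z,b)$. The *gain* of that neuron is $\sum_j|\alpha_j|\|g_j\|_1$, the norm being taken of the coefficients. The network has *unit gain* if all these gains are at most one.

A *switching* is a passage of some $g_j$ from one strict sign to the other. The network *computes $f$ in time $T$* if

$$x(t)=f(b)\qquad\text{for all } b\in R^m \text{ and all } t\ge T.$$

For a unit-gain network we normalize the units so that all rows of $W$ and $[G\ H]$ have L₁-norm at most one. The vector field is then 1-Lipschitz.

*Remark 1:* The dynamics of [1] have the form (3) once the constant 1 is appended to $b$. Also, put $W'=[W,I,-I]$, $G'=[G;I;-I]$, and $H'=[H;0;0]$. Then $z=W'u$, where

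$$\dot u=-u+P_\Omega(G'W'u+H'b),\qquad u(0)=0.$$

Thus our constructions also apply to the classical projection neural network with a linear readout.

The next lemma shows that two of our restrictions cannot be avoided.

*Lemma 1:* Consider a unit-gain network.

1) If it computes $f$ in time $T$, then $\|f(b)\|\le(e^T-1)\|b\|$.
2) For fixed $b$ and $x^*$, the initial states from which $x(t)=x^*$ for all large $t$ form a null set.

*Proof:* The first claim is Grönwall's inequality. For each integer $k$, the time-$k$ flow has a Lipschitz inverse, which maps the null set $\{z:x=x^*\}$ to a null set. Take the union over $k$. ■

Hence the initial state must be prescribed. The time must also depend on the size of $A$, as the scalar example $A=2^{-L}$ shows.

### B. Piecewise Linear Families

*Definition 2:* Let $f_\pi:R^m\to R^n$ be maps indexed by a set of strings $\pi$, which specify $m$ and $n$. They form a *rational piecewise linear family* if, for a polynomial $p=p(|\pi|)$ and $N=2^p$, the following hold.

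1) $m,n\le p$.
2) $R^m$ is a finite union of cones $\{b:Bb\ge0\}$, where the rows of $B$ are integer vectors of L₁-norm at most $N$.
3) On each cone, $f_\pi(b)=Cb$ for a rational matrix $C$ with entries of size at most $p$.

There may be exponentially many cones. *Evaluating* the family means computing $f_\pi(b)$ from $\pi$ and an integer vector $b$.

### C. Diophantine Approximation

Call an integer vector $a$ *short* if $\|a\|_1\le N$. Say that $u$ *conforms* to $w$ if $a^Tw\ge0$ implies $a^Tu\ge0$ for all short $a$. In that case $u$ lies in every cone of Definition 2 that contains $w$.

For rational $0<\epsilon<1$, put $Q(\epsilon)=2^{m^2}(2/\epsilon)^m$. An *$\epsilon$-approximant* of $y\in R^m$ is a pair $(q,v)\in Z\times Z^m$ with

$$1\le q\le Q(\epsilon),\qquad \|qy-v\|<\epsilon.$$

By [15, Proposition 1.39], for rational $g$ and rational $0<\delta<1$, one can find in polynomial time an integer pair with $\|qg-v\|\le\delta$ and $1\le q\le2^{m(m+1)/4}\delta^{-m}$. Taking $\delta=\epsilon/2$, we obtain an $\epsilon$-approximant of $y$ from any rational $g$ with $\|g-y\|<\epsilon/(2Q(\epsilon))$.

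Call an approximant *coarse* if $\epsilon=\epsilon_1:=1/(2N)$, and *fine* if $\epsilon=\epsilon_2:=\epsilon_1/Q(\epsilon_1)$.

*Lemma 2:* Let $(q,v)$ be any coarse approximant of $y$, and let $(q',u)$ be any fine one.

1) Both $u$ and $v$ conform to $y$.
2) If $a$ is short and $a^Tu=0$, then $a^Tv=0$.
3) If $y_j\in\{0,1,-1\}$, then $v_j=qy_j$.

*Proof:* If $a$ is short and $a^Ty\ge0$, the integers $a^Tu$ and $a^Tv$ exceed $-1/2$. If $a^Tu=0$, then $|a^Ty|<1/(2Q(\epsilon_1))$, so $|a^Tv|<1$. In the last case, $v_j-qy_j$ is an integer of modulus less than one. ■

### D. Quantified Boolean Formulas

We use formulas

$$\Phi(\beta)=\forall\xi_1\exists\xi_2\cdots\forall\xi_{k-1}\exists\xi_k\ \varphi(\beta,\xi), \tag{4}$$

with $\varphi$ in conjunctive normal form. The reduction of Stockmeyer and Meyer [16] gives the following. For a polynomial-space algorithm and an input length, one can construct in polynomial time a formula (4) for each output bit, with the input bits as free variables. For a polynomial-time algorithm, one can construct a circuit of NOR gates instead.

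For fixed $\beta$, define $V(\xi_1,\dots,\xi_k)=\varphi(\beta,\xi)$ and

$$V(\xi_{<j})=[1-V(\xi_{<j},0)-V(\xi_{<j},1)]_+.$$

Each level applies $\neg\exists\xi_j$, and $k$ is even, so $V(\emptyset)=\Phi(\beta)$.

## III. Neurodynamic Realization of Branch-Free Programs

*Definition 3:* A *program* with input $b$ is a list of instructions. Each writes a new nonnegative *register* in one of three ways.

- **(I1)** It writes $[y]_+$, where $y$ is a rational linear combination of $b$ and earlier registers.
- **(I2)** It writes $a^2/c$, where the earlier registers $a,c$ always satisfy $a\le c$. The value is zero if $c=0$.
- **(I3)** For a formula (4) and earlier registers $\rho,\beta_1,\beta_2,\dots$, it writes a number in $[0,\rho]$. This number is $\rho\Phi(\beta/\rho)$ if $\rho>0$ and all $\beta_i\in\{0,\rho\}$. Otherwise it is unspecified.

The outputs are rational linear combinations of registers. The program *computes* $f$ if its output is $f(b)$ whatever the unspecified values are.

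Absolute values, minima, and maxima are available through (I1). We first realize the instructions without limiting the gain.

### A. Clock, Hold, and Quotient Modules

Let $S$ be the following $C^2$ step function. It vanishes on $(-\infty,0]$. Its second derivative is a symmetric tent of area $4/3$ on $[0,1/4]$, a negative copy of that tent on $[3/4,1]$, and zero elsewhere. Then $S=1$ on $[1,\infty)$, $S(1-t)=1-S(t)$, and

$$S'=4/3,\quad S''=0\qquad\text{whenever } 1/6\le S\le5/6. \tag{5}$$

The function $S''$ is a rational combination of hinges $[t-\tau]_+$ with $\tau\ge0$.

For each of the $2m$ signed inputs $\zeta=\pm b_j$, introduce a *timer* $\dot r=[\zeta]_+$. For $\tau\ge0$,

$$[r-\tau\zeta]_+-[-\tau\zeta]_+=[\zeta]_+[t-\tau]_+.$$

Summing over $\zeta$ and integrating twice, we obtain neurons carrying the nonnegative pulses

$$c_{\tau,\tau'}(t)=M\big(S(t-\tau)-S(t-\tau')\big),\qquad \tau'\ge\tau+1.$$

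Here $M=M_0\|b\|_1$. We choose the integer $M_0$ so that $M$ bounds every register. One instruction increases the largest value by at most an exponential factor, so $M_0$ can have polynomial size.

Each instruction has its own time slot. Below, time is measured from the start of that slot. The operands are constant from time 0 on, and the operand registers are nonnegative at all times. For $c\ge0$, write

$$\langle y,c\rangle=[y]_+-[y-c]_+=\min\{[y]_+,c\}.$$

This vanishes when $c=0$, whatever $y$ is. The three modules are

$$\dot z=\langle y,c_{0,2}\rangle-\langle y,c_{0,1}\rangle, \tag{6}$$

$$\dot\sigma=\langle y,c_{2,h+3}\rangle-\tfrac12\langle y,c_{0,1}\rangle, \tag{7}$$

$$\dot z=[\sigma]_+-2[\sigma-a]_++[\sigma-2a]_+. \tag{8}$$

For a register $y$ and an integer $h\ge1$, we call (7) the *ramp of $y$ with length $h$*.

*Lemma 3:* These modules remain at zero before their slot and behave as follows.

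1) In (6), $z$ is nondecreasing and equals $[y]_+$ for $t\ge3$.
2) In (7), $\sigma\le0$ for $t\le3$, and $\sigma=y(t-3)$ on $[3,h+3]$. Afterward $\sigma$ is nondecreasing, and it is constant for $t\ge h+4$.
3) If $\sigma$ is the ramp of $c\ge a$ with length 9, then $z$ in (8) is nondecreasing and equals $a^2/c$ for $t\ge5$.

*Proof:* Put $\mu=\int_0^1\min\{[y]_+,MS(t)\}\,dt$. By symmetry, each rising or falling edge of a pulse contributes $\mu$ to the integral of $\langle y,c\rangle$. Each unit of plateau contributes $[y]_+$.

The total in (6) is therefore $(2\mu+[y]_+)-2\mu$. Monotonicity follows from $c_{0,2}\ge c_{0,1}$.

In (7), $\sigma$ falls to $-\mu$ on $[0,2]$ and returns to zero on $[2,3]$. It then has slope $y$ until time $h+3$.

The right-hand side of (8), as a function of $\sigma$, is a tent on $[0,2a]$ of area $a^2$. The ramp crosses it at speed $c$. If $c=0$, nothing moves. ■

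### B. Formula Module

This module iterates a folding map, as in [17], and erases intermediate results by reversing them, as in [11] and [18]. A single layer cannot compose functions directly. We obtain the composition by integrating its second derivative.

We write the equations for $\rho=1$. In general, every additive constant inside a unit is multiplied by the register $\rho$, and all signals scale with $\rho$.

Let $\theta_1$ be the ramp of $\rho$ with length 9. For $1\le j\le k+1$ and $a=2,\dots,8$, define

$$\begin{cases}\dot D_{j,a}=256^{\,j-1}S''(\theta_j-a),\qquad \dot E_{j,a}=D_{j,a},\\ \theta_{j+1}=12\,(E_{j,2}-E_{j,4}+E_{j,6}-E_{j,8}).\end{cases} \tag{9}$$

Put $\Lambda=16^{k+1}$ and

$$\Gamma(D,R)=[D-\Lambda R]_+-[-D-\Lambda R]_+.$$

For each clause $\ell$ of $\varphi$, let $L_\ell$ be the sum of its literals. Here $\xi_j$ is replaced by $E_{j,5}$, and negation is subtraction from 1. Add the neurons

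$$\begin{cases}\dot R_k=\sum_\ell\Gamma(D_{k+1,3},L_\ell),\\ \dot R_{j-1}=\Gamma(D_{j,3}+D_{j,7},R_j),\qquad j=k,\dots,1.\end{cases} \tag{10}$$

*Lemma 4:* The neurons in (9) and (10) vanish for $t\le3$ and are constant for $t\ge12$. The final value of $[\rho-R_0]_+$ is a valid result of (I3).

*Proof:* For $t\le3$, the ramp is nonpositive and $\rho$ is nonnegative. Also, $\Gamma(0,R)=0$ for every $R$. Hence zero solves (9) and (10) up to time 3, and for all time if $\rho=0$.

Otherwise, normalize $\rho=1$. We may replace $\theta_1$ by $t-3$, since this changes no value $S''(\theta_1-a)$.

We show by induction that $\theta_j$ is $C^2$ and that

$$\dot\theta_j^2=256^{\,j-1},\quad\ddot\theta_j=0\qquad\text{whenever }2\le\theta_j\le10. \tag{11}$$

This is clear for $j=1$. Assume it for $j$. Both $S'(\theta_j-a)$ and $S''(\theta_j-a)$ vanish unless $\theta_j\in[2,9]$, so

$$\frac{d^2}{dt^2}S(\theta_j-a)=S''\dot\theta_j^2+S'\ddot\theta_j=256^{\,j-1}S''(\theta_j-a).$$

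The values and first derivatives agree at time 3. Therefore

$$E_{j,a}=S(\theta_j-a).$$

Thus $\theta_{j+1}$ is a function of $\theta_j$ with two bumps of height 12. The bumps lie over $[2,5]$ and $[6,9]$, with plateaus over $[3,4]$ and $[7,8]$. If $\theta_{j+1}\in[2,10]$, then $\theta_j\in[2,9]$, and by (5) this function has slope $\pm16$ and zero second derivative there. This proves (11) for $j+1$.

It follows that every first argument $D$ in (10) satisfies $|D|\le\Lambda$. Hence $\Gamma(D,0)=D$, and $\Gamma(D,R)=0$ for $R\ge1$.

Whenever $\theta_{j+1}>0$, all of $\theta_1,\dots,\theta_j$ lie in $(2,5)\cup(6,9)$. At such times the values $\xi_l=E_{l,5}$, $l\le j$, are Boolean and locally constant.

Suppose that $\beta$ is Boolean, and let $Z(\xi)$ be the number of violated clauses. We claim that

$$\begin{aligned}R_k&=Z(\xi)E_{k+1,3},\\ R_{j-1}&=V(\xi_{<j},0)E_{j,3}+V(\xi_{<j},1)E_{j,7}.\end{aligned} \tag{12}$$

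Where a coefficient is undefined, the accompanying factors $E$ vanish on a neighborhood, and the expression is read as zero. These functions are $C^1$ and start at zero. By uniqueness, it suffices to check that they satisfy (10).

If $D_{k+1,3}\ne0$, then $L_\ell$ counts the true literals of clause $\ell$. This gives the first equation.

If $D_{j,3}\ne0$, then $\theta_j\in(3,4)$. Hence $\xi_j=0$, $\theta_{j+1}=12$, and $E_{j+1,3}=E_{j+1,7}=1$. By (12), $R_j$ is then a nonnegative integer, and it vanishes exactly when $V(\xi_{<j},0)=1$. So $\Gamma(D_{j,3},R_j)=V(\xi_{<j},0)D_{j,3}$, as required. The case $D_{j,7}\ne0$ is the same with $\xi_j=1$. When the relevant $D$ vanish, both sides are zero.

For $t\ge12$, all $E_{1,a}$ equal 1 and all $D_{j,a}$ vanish. Thus $R_0=V(0)+V(1)$, and $[1-R_0]_+=\Phi(\beta)$.

For non-Boolean $\beta$, system (9) is unchanged, so the neurons still stop at time 12. Moreover $R_0\ge0$, because $D_{1,3}+D_{1,7}\ge0$. ■

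### C. Reduction to Unit Gain

*Theorem 1:* From a program computing $f$, one can construct in polynomial time a unit-gain network that computes $f$ in a time polynomial in the size of the program. Its state satisfies

$$\|z(t)\|\le\max\{\|b\|,\|f(b)\|\}\qquad\text{for all }t\ge0. \tag{13}$$

If the program does not use (I3), the number of switchings is polynomially bounded, uniformly in $b$.

*Proof:* Realize the instructions in consecutive slots of length 13, using two slots for (I3). End with the registers $y_i^\pm=[\pm f_i(b)]_+$, ready at time $T_0$.

The result is a *cascade*: its neurons can be numbered so that each derivative depends only on $b$ and earlier neurons. Its gain may be exponentially large. We append an exact amplifier and then attenuate the cascade.

*Amplifier.* Let $K$ be an integer chosen below. Put

$$\chi(t)=[t]_+-2[t-1]_++[t-2]_+,\qquad \nabla g(t)=g(t)-g(t-4).$$

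The function $\psi=\nabla^K\chi$ is supported in $[0,4K+2]$. It equals $\sum_l\alpha_l[t-\tau_l]_+$, with $0\le\tau_l\le4K+2$ and $\sum_l|\alpha_l|\le2^{K+2}$.

For each $i$, start ramps $\sigma^\pm$ of $y_i^\pm$ with length $4K+2$ at time $T_0$, and add the chain

$$\begin{aligned}\dot p_0&=4^{-K}\sum_l\alpha_l\big([\sigma^+-\tau_ly_i^+]_+-[\sigma^--\tau_ly_i^-]_+\big),\\ \dot p_j&=[p_{j-1}]_+-[-p_{j-1}]_+,\qquad 1\le j\le K.\end{aligned}$$

By Lemma 3, $\dot p_0=4^{-K}f_i(b)\psi(t')$, where $t'=t-T_0-3$. Let $\bar\chi$ be the primitive of $\chi$ that rises from 0 to 1, and let $\mathcal Bg(t)=\int_{t-4}^tg$. Then

$$p_j=4^{-K}f_i(b)\,\big(\nabla^{K-j}\mathcal B^j\bar\chi\big)(t').$$

Hence $|p_j|\le2^{j-K}|f_i(b)|$. For $t'\ge4K+2$, we have $p_j=0$ for $j<K$ and $p_K=f_i(b)$. Take $p_K$ as the $i$th output. All neurons except the timers are constant after $T=T_0+4K+6$.

*Attenuation.* Let $z_1,\dots,z_d$ be the neurons outside the chains, in cascade order. Let the integer $\gamma\ge1$ bound their gains. The number $d$ does not depend on $K$. We can take $\gamma\le\gamma_0K$, with $\gamma_0$ of polynomial size and independent of $K$.

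Put $\varepsilon=1/(3\gamma T)$ and replace $z_j$ by $\varepsilon^jz_j$. In a cascade, this multiplies every gain by at most $\varepsilon$. The new gains are at most $1/(3T)$. By induction on $j$, the rescaled neurons are bounded by $\|b\|$ on $[0,T]$.

The gain of $p_0$ becomes at most

$$2^{3-K}(4K+3)(3\gamma T)^d.$$

This is at most 2 for a polynomially large $K$, which we now fix. The other chain neurons have gain 2.

To bound the timers, replace their equations, in the unscaled variables, by

$$\dot r=[\zeta]_+-[r-T\zeta]_++[-T\zeta]_+.$$

Nothing changes before $T$. Afterward $r$ increases toward $(T+1)[\zeta]_+$, so all pulses stay off. After rescaling, a timer has gain at most $1+\varepsilon(2T+1)\le2$ and is bounded by $\|b\|$. This proves (13). Finally, halve $W$, which gives unit gain and doubles the time.

*Switchings.* Suppose that (I3) is absent, and use the time scale before halving. At most one register moves at a time, and it moves monotonically. Inspection of (6)–(8) and of the timers shows that their arguments are monotone between consecutive integer times. The same holds for the arguments in $\dot p_0$. On these intervals, the arguments $\pm p_j$ are polynomials of degree at most $K+2$. After $T$, all arguments are monotone. Hence there are polynomially many switchings. ■

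## IV. Computational Power of Projection Neural Networks

### A. Digital Subroutines on Real Inputs

Rounding is discontinuous, so a network cannot digitize its input. It can, however, average a digital subroutine over nearby grid points. Bit extraction combined with a partition of unity is a familiar device in approximation theory [19].

For $c\ge0$ and a constant $\Theta\ge1$, instructions (I1) and (I2) compute

$$\Theta\,\frac{\min\{|u+v|/2,\Theta c\}^2-\min\{|u-v|/2,\Theta c\}^2}{\Theta c}. \tag{14}$$

This equals $uv/c$ when $|u|,|v|\le\Theta c$. It vanishes when $u=0$, whatever $v$ is.

*Lemma 5:* Let $F$ map the grid $2^{-\nu}Z^d\cap[-1,3)^d$ to rational vectors. Suppose that the bits of its numerators and denominators are given by circuits or by formulas (4). Then one can construct in polynomial time a program with the following property. Given $\rho\ge0$ and $\rho y$, where $\|y\|\le1$, it returns

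$$\rho\sum_k\omega_kF(g_k).$$

Here the $\omega_k$ are convex weights and the $g_k$ are grid points with $\|g_k-y\|<2^{-\nu}$. In the case of circuits, (I3) is not used.

*Proof:* All additive constants below are multiplied by $\rho$. If $\rho=0$, every register vanishes, so we normalize $\rho=1$.

Put $\delta=1/(4d+4)$. For $k=0,\dots,d$, define

$$X_{k,j}=2^\nu(y_j+1)+\frac{k}{d+1},\qquad \phi_k=\Big[\min_j\operatorname{dist}(X_{k,j},Z)-\delta\Big]_+.$$

To compute a distance, start from $r=X_{k,j}$, apply $r\leftarrow|r-2^i|$ for $i=\nu+1,\dots,0$, and take $\min\{r,1-r\}$.

For each $j$, at most one $k$ has $\operatorname{dist}(X_{k,j},Z)<2\delta$. There are $d+1$ shifts and $d$ coordinates, so $\sum_k\phi_k\ge\delta$.

Next, starting again from $r=X_{k,j}$, perform

$$\beta_i=\min\{1,[r-2^i]_+/\delta\},\qquad r\leftarrow r-2^i\beta_i$$

for $i=\nu+1,\dots,0$. If $\phi_k>0$, these are exactly the bits of $\lfloor X_{k,j}\rfloor$. They encode the grid point $g_k=2^{-\nu}\lfloor X_k\rfloor-1$, which satisfies $\|g_k-y\|<2^{-\nu}$.

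Feed the bits to (I3), or to the circuit, with NOR realized as $[1-\beta-\beta']_+$. Assemble the numerators, as differences of nonnegative integers, and the denominators. Divide them by (14). The result $F_k$ equals $F(g_k)$ if $\phi_k>0$.

Finally, compute $\sum_k\phi_kF_k/\sum_l\phi_l$ termwise by (14). Terms with $\phi_k=0$ vanish. In both uses of (14), a constant $\Theta$ of polynomial size suffices. ■

The next lemma turns these averages into an exact answer. It adapts the decomposition of Frank and Tardos [20]. The two levels of approximation in Lemma 2 make different roundings compatible with each other.

*Lemma 6:* If a rational piecewise linear family can be evaluated in polynomial space, a program computing $f=f_\pi$ on $R^m$ can be constructed from $\pi$ in polynomial time. If it can be evaluated in polynomial time, (I3) is not needed.

*Proof:* Choose $\nu$ of polynomial magnitude with $2^{-\nu}\le\epsilon_2/(2Q(\epsilon_2))$, and put $J=NQ(\epsilon_2)+1$.

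For $1\le i\le m$, define a digital map $F_i$ on grid points $(g_1,\dots,g_i)$. It runs the algorithm of Section II-C with the fine accuracy on each $g_l$, $l<i$, obtaining integer vectors $u_l$. It runs it with the coarse accuracy on $g_i$, obtaining $(q,v)$. It returns

$$F_i=\frac1q\big(v,\ f(U+v)-f(U)\big),\qquad U=\sum_{l<i}J^{\,i-l}u_l.$$

This map has outputs of polynomial size. It needs polynomial space or time, according to the hypothesis.

The program starts with $w_1=b$. At stage $i=1,\dots,m$, put $\rho_i=\|w_i\|$, and write $y_i=w_i/\rho_i$ if $\rho_i>0$. The program forms $\rho_iy_l=\rho_iw_l/\rho_l$ for $l\le i$ by (14). It then applies Lemma 5 to $F_i$, with scale $\rho_i$ and $y=(y_1,\dots,y_i)$. Call the result $(\Delta_i,\Xi_i)$, and set

$$w_{i+1}=w_i-\Delta_i.$$

If $\rho_i=0$, this stage and all later ones return zero. The output is $\sum_i\Xi_i$.

For $\rho_i>0$, the vector $\Delta_i/\rho_i$ is a convex combination of vectors $v/q$ from coarse approximants of $y_i$. Hence $\rho_{i+1}\le\epsilon_1\rho_i$, which justifies the use of (14). By Lemma 2(3), zero coordinates of $w_i$ remain zero, and a coordinate of maximal modulus becomes zero. Therefore $w_{m+1}=0$ and $b=\sum_i\Delta_i$.

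Fix a cone containing $b$, on which $f$ is given by a matrix $C$. Consider a grid point used at stage $i$. We claim that its vectors $U$ and $U+v$ conform to $b$.

Let $a$ be short with $a^Tb\ge0$, and write $u_i=v$. Suppose that $a^Tu_1=\dots=a^Tu_{l-1}=0$ for some $l\le i$. By Lemma 2(2), $a$ is orthogonal to *every* coarse approximant of $y_1,\dots,y_{l-1}$. It is thus orthogonal to $\Delta_1,\dots,\Delta_{l-1}$. So $a^Tw_l=a^Tb\ge0$, and Lemma 2(1) gives $a^Tu_l\ge0$.

Hence the first nonzero term among the integers $a^Tu_1,\dots,a^Tu_i$, if there is one, is positive. All these integers have modulus at most $J-1$, so that term dominates the later ones in the base-$J$ sums. Thus $a^TU\ge0$ and $a^T(U+v)\ge0$, proving the claim.

Both vectors therefore lie in the cone, and $f(U+v)-f(U)=Cv$. Averaging gives $\Xi_i=C\Delta_i$. The output is $Cb=f(b)$. ■

### B. Digital Simulation of Networks

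*Lemma 7:* Given a unit-gain network, an integer input $b$, and positive integers $T,\nu$ in unary, $z(T)$ can be approximated within $2^{-\nu}$ in polynomial space. If a bound $N_s$ on the number of switchings is also given in unary, polynomial time suffices.

*Proof:* The first claim is the usual Euler argument (see [11]). States and speeds on $[0,T]$ are at most $e^T\|b\|$. With step $h$ and rounding error $h^2$ per step, the global error is $O(he^{2T}(1+\|b\|))$. An exponentially small $h$ suffices, and only the current state and a counter are stored.

For the second claim, we use hysteresis to avoid following spurious switchings. Assign each of the $N_u$ units a sign $\varsigma_j$, initially arbitrary. Let $F_\varsigma$ be the affine field obtained by replacing $[g_j]_+$ with $g_j$ if $\varsigma_j=1$, and with zero otherwise. Where all $\varsigma_jg_j\ge-2\eta$, this field is within $2\eta$ of the true one.

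On $I_k=[k/16,(k+1)/16]$, use the tolerance $\eta_k=2^{k-16T-\nu}$. Build an approximate path $\tilde z$ by repeating the following step.

1) Flip every $\varsigma_j$ with $\varsigma_jg_j(\tilde z)\le-\eta_k$.
2) Follow a Taylor polynomial of the flow of $F_\varsigma$, of polynomial degree and with defect at most $\eta_0$.
3) Stop at the end of $I_k$ or, if earlier, at a dyadic time just before some $\varsigma_jg_j(\tilde z)$ first reaches $-2\eta_k$. Round the state.

Real-root isolation finds the stopping time in polynomial time. We use enough bits that every early stop is followed by a flip. We also use enough that the rounding errors of $16T+N_s+N_u+1$ steps total at most $\eta_0/8$. Polynomially many bits suffice for both.

We show inductively that $\|\tilde z-z\|<\eta_k$ on $I_k$. While this holds, every flip sets $\varsigma_j$ to the strict sign of the true argument $g_j(z)$. Two successive flips of one unit therefore enclose a switching. So there are at most $N_s+N_u$ flips, and the allowance for rounding is respected.

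At the start of $I_k$, the error is below $\eta_k/2$. It grows at rate at most $\eta_k+2\eta_k+\eta_0\le4\eta_k$, apart from rounding. Hence it stays below $(1/2+1/4+1/8)\eta_k$. This completes the induction and bounds the number of steps. ■

*Theorem 2:* Let $(f_\pi)$ be a rational piecewise linear family.

1) The family can be evaluated in polynomial space if and only if unit-gain networks computing $f_\pi$ in time polynomial in $|\pi|$ can be constructed in polynomial time.
2) It can be evaluated in polynomial time if and only if such networks can be constructed with a number of switchings polynomial in $|\pi|$, uniformly in the input.

In both cases the networks can be chosen to satisfy (13).

*Proof:* Lemma 6 and Theorem 1 give the networks. Conversely, for integer $b$, the entries of $f_\pi(b)$ have denominators at most $N^m$. Lemma 7 approximates them within $N^{-2m}/4$, and continued fractions recover them exactly. ■

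*Remark 2:* For a closed formula $\Phi$, take the scalar map $f_\Phi(b)=\Phi b$. With input 1, the network stays in the unit cube and moves at speed at most one. Its trajectory up to the settling time has polynomial length, yet its output decides a PSPACE-complete problem. Thus, unless P = PSPACE, the correspondence between length and time in [9] does not extend to families of projection networks.

## V. Sparse Signal Reconstruction

### A. L₁-Minimization

*Theorem 3:* From a rational matrix $A$ of full row rank and size $L$, one can construct in polynomial time a unit-gain network with the following property. For every $b\in R^m$, its output equals the lexicographically smallest solution of (2) at all times $t\ge T$. The time $T$ and the number of switchings are bounded by a polynomial in $L$ alone.

*Proof:* Let $f_A(b)$ be that solution. On integer inputs it is found by $n+1$ linear programs. It remains to verify Definition 2.

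Fix $x^*=f_A(b)$, with support $I$. Let $\mathcal K$ be the cone of vectors $x$ supported in $I$ with $x_ix_i^*\ge0$ for all $i$. We claim that $f_A(Ax)=x$ on $\mathcal K$.

Otherwise, for some $x\in\mathcal K$ and $h\in\ker A$, the pair $(\|x+h\|_1,x+h)$ lexicographically precedes $(\|x\|_1,x)$. For small $\epsilon>0$, we have $x^*-\epsilon x\in\mathcal K$. The L₁-norm is linear on $\mathcal K$, so

$$\|x^*+\epsilon h\|_1\le\|x^*\|_1+\epsilon\big(\|x+h\|_1-\|x\|_1\big).$$

Then $x^*+\epsilon h$ precedes $x^*$ in the same order, a contradiction.

Thus $A$ is injective on $\mathcal K$, and the columns of $A_I$ are independent. On the cone $A\mathcal K$, which contains $b$, the nonzero part of $f_A$ is the pseudoinverse $A_I^\dagger$. This cone consists of the vectors $b'$ with

$$A_IA_I^\dagger b'=b',\qquad \operatorname{sign}(x_i^*)(A_I^\dagger b')_i\ge0\quad(i\in I).$$

There are finitely many such cones. By Cramer's rule, their coefficients have polynomial size. Apply Theorem 2(2). ■

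### B. L₀-Minimization

Suppose that $2\le2s\le n$ and that every $2s$ columns of $A$ are independent. Define

$$\kappa=\max\{\|h\|:\ \|h\|_0\le2s,\ \|Ah\|\le1\}.$$

*Theorem 4:* The following unit-gain networks can be constructed in polynomial time, and they settle in polynomial time.

1) For a feasible rational instance $(A,b)$ of (1), there is a network with constant input 1 whose output is a solution of that instance.
2) For rational $A$ and $s$ as above, there is a network computing a map $f$ such that

$$\|f(Ax+e)-x\|\le\kappa\|e\| \tag{15}$$

for every real $s$-sparse $x$ and every $e\in R^m$.

No map satisfies (15) with a smaller constant.

*Proof:* For the first claim, enumerate supports by increasing cardinality, and let $x^\circ$ be the solution on the first feasible one. Its columns are independent, so $x^\circ$ has polynomial size. The enumeration needs polynomial space. Apply Theorem 2(1) to the linear map $\zeta\mapsto\zeta x^\circ$.

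For the second claim, use McShane's extension formula [21]:

$$f_i(b)=\min_{\|x'\|_0\le s}\big\{x_i'+\kappa\|b-Ax'\|\big\}.$$

The expression is at least $-\kappa\|b\|$, so the minimum is finite. Let $b=Ax+e$. The choice $x'=x$ gives $f_i(b)\le x_i+\kappa\|e\|$. For every $s$-sparse $x'$,

$$x'_i+\kappa\|b-Ax'\|\ge x'_i+\|x-x'\|-\kappa\|e\|\ge x_i-\kappa\|e\|.$$

This proves (15).

The constant $\kappa$ is the largest value of finitely many linear programs. It has polynomial size and can be found in polynomial space. Enumerating supports then evaluates $f$ in polynomial space.

With $\delta_i$ denoting the $i$th unit vector, duality gives

$$f_i(b)=\min_{|I|=s}\ \max\{\lambda^Tb:\ \|\lambda\|_1\le\kappa,\ A_I^T\lambda=(\delta_i)_I\}.$$

The vertices of these polytopes have polynomial size. The hyperplanes $(\lambda-\lambda')^Tb=0$, over all pairs of distinct vertices, divide $R^m$ into cones on which $f$ is linear. Hence Theorem 2(1) applies.

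Finally, write a maximizer in the definition of $\kappa$ as $h=x-x'$, with $x$ and $x'$ both $s$-sparse. The observation $A(x+x')/2$ is within $1/2$ of both $Ax$ and $Ax'$. Any estimate is at distance at least $\kappa/2$ from one of the two signals. ■

*Remark 3:* Theorem 4 needs no RIP condition and allows $m=2s$. The construction of the weights neither enumerates supports nor computes $\kappa$. The trajectory does that work. By Theorem 2(2), the networks for the maps in part 1) cannot be constructed with polynomially many switchings unless P = NP.

*Remark 4:* Bound (15) concerns noise in the observation. For an error $\eta$ in the initial state and the vector field, we guarantee only the Grönwall bound $2e^T\eta$ at time $T$. The attenuated signals are exponentially small, and the formula module oscillates exponentially fast. We therefore do not claim that physical hardware solves NP-hard problems. The networks are also much larger than those of [1], and they must be reset for each observation.

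## VI. Conclusion

For rational piecewise linear families, ideal unit-gain projection networks started at rest compute in fixed polynomial time exactly the maps evaluable in polynomial space. With polynomially many switchings, they compute exactly those evaluable in polynomial time. For rational sensing matrices, exact fixed-time L₁-minimization thus needs no sliding mode, and sparse reconstruction in this model needs no convex relaxation.

Unless P = PSPACE, bounds on size, gain, amplitude, and settling time do not make a neurodynamic approach comparable to an efficient algorithm. Adding a polynomial bound on the switchings does. It remains open whether small exact networks for (2) can tolerate polynomially small internal noise under an RIP condition.
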